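# Sharp Limit Theorems for Adaptive Importance Sampling of Locally Stable Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Kim proved that their adaptive importance sampling estimator of $E_f[K(X)]$, for a $\phi$-locally stable point process $X$, is strongly consistent under second moment conditions and asymptotically normal under fourth moment conditions. We find sharp conditions for both results. The estimator converges almost surely if $E_f[(1+n(X))|K(X)|]<\infty$, where $n(X)$ is the number of points, and no weight of smaller order than $n(X)$ suffices. It is asymptotically normal for every $\phi$-locally stable process and every statistic with finite limiting variance if and only if $\int_{\{\phi>u\}}\phi=O(\log\log u/\log u)$. We also show that centering the cross-entropy update removes the condition on $\phi$, and we justify the stopping rule.

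## 1 Introduction

The density $f$ of a locally stable point process is typically known only up to a constant, so a mean $\mu=E_f[K(X)]$ has to be found by simulation (Møller and Waagepetersen 2003). Kang and Kim (2024) sample homogeneous Poisson processes and adapt their intensity, within an interval $[m,M]$, by a cross-entropy rule. Following Oh and Berger (1992), they prove two limit theorems. Let $\phi$ be the local stability bound.

- The estimator converges almost surely if $\int\phi^2<\infty$ and $K$ is square integrable under the Poisson process of intensity $\phi^2/m$.
- It is asymptotically normal if, among other conditions, $\int\phi^4<\infty$ and $K$ has a fourth moment under the Poisson process of intensity $\phi^4/m^3$.

They also impose three regularity conditions on the sample sizes. A sampler with a fixed intensity needs only a finite mean for the first conclusion and a finite variance for the second.

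In this paper we determine how much more is needed when the intensity is adapted.

1. The estimator converges almost surely if $E_f[(1+n(X))|K(X)|]<\infty$, for every integrable $\phi$ and all sample sizes (Theorem 1). If $n(X)$ is replaced by any weight of smaller order, it can diverge almost surely, even when $f\equiv1$ (Theorem 3). In particular, Kolmogorov's strong law fails for this algorithm.
2. Under a mild growth condition on the sample sizes, finiteness of the limiting variance implies asymptotic normality if $\int_{\{\phi>u\}}\phi=O(\log\log u/\log u)$ (Theorem 2). Every $\phi$ that violates this condition admits a counterexample (Theorem 4).
3. Kang and Kim use a pseudo-optimal intensity because the cross-entropy optimum depends on $\mu$. A centered update converges to that optimum whenever it lies in $[m,M]$, and its central limit theorem holds for every integrable $\phi$. With suitably spaced updates, it satisfies both limit theorems under the hypotheses of the independent case.

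The closest general results are those of Lapeyre and Lelong (2011, Theorems 2.1 and 2.3) and Portier and Delyon (2018, Theorem 1 and Corollary 1). The strong law of the former assumes second moments that are bounded locally in the sampling parameter. Chow's martingale strong law (see Hall and Heyde 1980) would lower the order to $1+\eta$. Both central limit theorems assume moments of order $2+\eta$ and convergence of the conditional variances. Under our hypotheses, the weighted samples need have no moment above the first in the strong law. In the central limit theorem, the variance may be infinite at every intensity below the limiting one.

Several of our tools have precedents. The truncation in Lemma 1 is Kolmogorov's, and deducing almost sure convergence from a maximal inequality is classical. Elton (1981) showed that a first moment does not give the strong law for identically distributed martingale differences. Theorem 3 is in that spirit, but there the dependence must be produced by a prescribed algorithm. Del Moral, Doucet and Jasra (2012) couple an adaptive particle method to its non-adaptive limit, and Jourdain and Lelong (2009) control Gaussian likelihood ratios on slowly growing sets. Lemma 4 uses both ideas. Inserting a running estimate of $\mu$ into the adaptation appears in Douc et al. (2007) and Branchini and Elvira (2025).

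Sections 2 and 3 give the setting and the estimators. Section 4 proves the limit theorems, and Section 5 shows that their conditions are sharp. Section 6 treats the Strauss process, and Section 7 concludes.

## 2 Locally stable point processes

Let $S\subset\mathbb R^d$ be a bounded Borel set of volume $s>0$. For a finite point pattern $x$ in $S$, let $n(x)$ be its number of points and put $\bar n=1+n$. We write $\Pi$ for the law of the unit rate Poisson process on $S$, so that
$$\Pi(F)=e^{-s}\sum_{n\ge0}\frac1{n!}\int_{S^n}F(x)\,dx .$$

The target has density $f=h/c_f$ with respect to $\Pi$, where $h(\emptyset)=1$. It is *$\phi$-locally stable*: $h(x\cup\xi)\le\phi(\xi)h(x)$ for a function $\phi\geq0$ with $c^*=\int_S\phi<\infty$. Since $c_f\ge e^{-s}$,
$$f(x)\le e^s\prod_{\xi\in x}\phi(\xi).\tag{1}$$
In particular, $n(X)$ has all moments under $f$. Define
$$\tau(u)=\int_{\{\phi>u\}}\phi(\xi)\,d\xi,\qquad \ell(u)=\frac{\log u}{\log\log u}.$$
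The tail condition that we shall meet is
$$\tau(u)=O(1/\ell(u))\quad\text{as }u\to\infty.\tag{T}$$
It holds whenever $\int\phi\log^+\phi<\infty$.

Throughout, $K$ is a statistic with $E_f|K|<\infty$ that is not almost surely constant under $f$. We set
$$\mu=E_f[K],\qquad H=(K-\mu)f,$$
so that $\Pi(H)=0$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 The estimators

Fix $0<m<M<\infty$. The Poisson process of intensity $\rho$ has density $g(x;\rho)=e^{(1-\rho)s}\rho^{n(x)}$ with respect to $\Pi$. There is $b>0$ such that
$$e^{-b\bar n(x)}\le g(x;\rho)\le e^{b\bar n(x)},\qquad \rho\in[m,M].\tag{2}$$
Self-normalized importance sampling at the fixed intensity $\rho$ has asymptotic variance
$$\sigma^2(\rho)=\Pi\big(H^2/g(\cdot;\rho)\big)\in(0,\infty].$$

Let $0=N_0<N_1<\cdots$ be the deterministic cumulative sample sizes, and let $\hat\rho_0\in[m,M]$. Step $t$ draws the patterns $X_k$, $N_{t-1}<k\le N_t$, with intensity $\rho_k=\hat\rho_{t-1}$. It then chooses $\hat\rho_t\in[m,M]$ as a function of the samples so far.

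We realize the scheme as follows. Let $Y_1,Y_2,\dots$ be independent unit rate Poisson processes on $S\times[0,M]$, and let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. Let $X_k(\rho)$ be the projection to $S$ of $Y_k\cap(S\times[0,\rho])$, and take $X_k=X_k(\rho_k)$. Write $g_k=g(\cdot;\rho_k)$ and
$$A_N(F)=\frac1N\sum_{k\le N}\frac{F(X_k)}{g_k(X_k)},\qquad W_k=\frac{f(X_k)}{g_k(X_k)}.$$
The $k$-th summand of $A_N(F)$ has conditional mean $\Pi(F)$ given $\mathcal F_{k-1}$. The estimators of $\mu$ and of the asymptotic variance are
$$\hat\mu_t=\frac{A_{N_t}(Kf)}{A_{N_t}(f)},\qquad
\hat\sigma_t^2=\frac{N_t^{-1}\sum_{k\le N_t}(K(X_k)-\hat\mu_t)^2W_k^2}{A_{N_t}(f)^2}.$$
The constant $c_f$ cancels here and in the rules below. When a denominator vanishes, the previous value is kept, starting from $\hat\mu_0=\hat\sigma_0=0$.

**The Kang–Kim rule.** With $r(x)=\operatorname{median}\{m,n(x)/s,M\}$, the update and its intended limit are
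$$\hat\rho_t=\frac{A_{N_t}(r|K|f)}{A_{N_t}(|K|f)},\qquad \tilde\rho=\frac{E_f[r|K|]}{E_f|K|}.$$

**The centered rule.** The cross-entropy optimum for the self-normalized estimator is $\rho^*=E_f[n|K-\mu|]/(sE_f|K-\mu|)$ (Kang and Kim 2024, Section 3.2). We use
$$\hat\rho_t=\operatorname{median}\Big\{m,\ \frac{A_{N_t}(n|K-\hat\mu_t|f)}{s\,A_{N_t}(|K-\hat\mu_t|f)},\ M\Big\},\qquad \rho^\circ=\operatorname{median}\{m,\rho^*,M\}.$$

Some results assume that, for a constant $\kappa\ge1$,
$$N_{t+1}\le N_t^{\kappa}\quad\text{for all large }t.\tag{G}$$
This allows doubly exponential growth. The first sample size condition of Kang and Kim, $\sup_t t(N_t-N_{t-1})/N_t<\infty$, already forces $N_{t+1}/N_t\to1$.

## 4 Asymptotic properties of the estimators

In Section 4.1 we prove a maximal inequality, which yields the strong law with a rate. In Section 4.2 the rate is used to compare the adaptive sampler with an independent one. The lemmas of this section hold for every updating rule.

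### 4.1 Convergence of the estimators

**Lemma 1.** *For measurable $F\ge0$ and $\lambda>0$,*
$$P\Big(\sup_N A_N(F)>\lambda\Big)\le\frac{34(1+b)}{\lambda}\,\Pi(\bar nF).$$

*Proof.* We begin with a deterministic bound. Consider numbers $F>0$ and $0<\underline g\le g_k\le\overline g$, and put $a=F/\overline g$ and $a'=F/\underline g$. The minimum of two numbers is at most their geometric mean, so
$$\min\Big\{\frac{F^2}{k^2g_k},\,g_k\Big\}\le F\min\Big\{\frac1a,\frac1k,\frac{a'}{k^2}\Big\}.\tag{3}$$
The right side is nonincreasing in $k$. Integrating it over $(0,\infty)$ gives
$$\sum_{k\ge1}\min\Big\{\frac{F^2}{k^2g_k},\,g_k\Big\}\le F\big(2+\log(\overline g/\underline g)\big).\tag{4}$$

By scaling, assume $\lambda=1$. Let $J=\Pi((1+b\bar n)F)$. We bound the probability by $34J$, and may assume $J\le1/2$. Put $Z_k=F(X_k)/g_k(X_k)$ and $Z_k'=\min\{Z_k,k\}$. By (2) and (4), applied at each pattern,
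$$\sum_k\frac{E[Z_k'^2]}{k^2}=E\,\Pi\Big(\sum_k\min\Big\{\frac{F^2}{k^2g_k},g_k\Big\}\Big)\le2J.\tag{5}$$
Hence $P(Z_k\ne Z_k'\text{ for some }k)\le2J$.

Let $d_k=Z_k'-E[Z_k'\mid\mathcal F_{k-1}]$. The martingale $\mathcal M_N=\sum_{k\le N}d_k/k$ has second moments at most $2J$, so $P(\sup_N|\mathcal M_N|>1/4)\le32J$. Summation by parts gives
$$\frac1N\sum_{k\le N}d_k=\mathcal M_N-\frac1N\sum_{k<N}\mathcal M_k .$$
Also $E[Z_k'\mid\mathcal F_{k-1}]\le\Pi(F)\le1/2$. Outside the two exceptional events, $A_N(F)\le1$ for every $N$. ∎

For $u>0$ define
$$F_u=F\,I(|F|e^{b\bar n}\le u),\qquad R_F(u)=\Pi(\bar n|F-F_u|).$$
By (2), $|F_u|/g(\cdot;\rho)\le u$ for all $\rho\in[m,M]$.

**Lemma 2.**

(i) *If $v=\sup_{\rho\in[m,M]}\Pi(F^2/g(\cdot;\rho))<\infty$, then $E\sup_{k\ge N}|A_k(F)-\Pi(F)|^2\le16v/N$.*

(ii) *If $\Pi(|F|)<\infty$, then $A_N(F)\to\Pi(F)$ in $L^1$.*

(iii) *If $\Pi(\bar n|F|)<\infty$, then $A_N(F)\to\Pi(F)$ almost surely, and*
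$$\sup_{k\ge N}|A_k(F)-\Pi(F)|=O_P\big(N^{-1/4}+R_F(N^{1/4})\big).$$

*Proof.* By Doob's inequality, the range $2^jN\le k\le2^{j+1}N$ contributes at most $8v/(2^jN)$ to the expectation in (i). Summing over $j\ge0$ proves (i).

For (ii), we have $E|A_N(F)-\Pi(F)|\le uN^{-1/2}+2\Pi(|F-F_u|)$. Let $N\to\infty$ and then $u\to\infty$.

For (iii), take $u=N^{1/4}$. Apply (i) to $F_u$, for which $v\le u^2$, and apply Lemma 1 to $|F-F_u|$. This gives the rate, which tends to zero by dominated convergence. The supremum is monotone in $N$, so it tends to zero almost surely. ∎

**Theorem 1.** *For every locally stable $f$, all sample sizes and every updating rule, the following hold.*

(a) *$\hat\mu_t\to\mu$ in probability.*

(b) *If $E_f[n|K|]<\infty$, then $\hat\mu_t\to\mu$ almost surely. Moreover, $\hat\rho_t$ converges almost surely to $\tilde\rho$ under the Kang–Kim rule and to $\rho^\circ$ under the centered rule.*

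(c) *If $N_{t+1}\ge N_t^{1+\epsilon}$ for some $\epsilon>0$ and all large $t$, then $\hat\mu_t\to\mu$ almost surely, with no condition beyond $E_f|K|<\infty$.*

*Proof.* By (1) and Lemma 2(iii), $A_N(f)\to1$ and $A_N(nf)\to E_f[n]$ almost surely. Lemma 2, applied to $Kf$, $|K|f$ and $r|K|f$, now gives (a) and all of (b) except the claim about the centered rule. That claim follows from Lemma 2(iii) and the inequalities
$$\big|A_{N_t}(n^i|K-\hat\mu_t|f)-A_{N_t}(n^i|H|)\big|\le|\hat\mu_t-\mu|\,A_{N_t}(n^if),\qquad i=0,1.\tag{6}$$

For (c), it suffices to show that $A_N(F)\to\Pi(F)$ almost surely for integrable $F\ge0$. Lemma 2(iii) covers $FI(F<e^{3b\bar n})$. We may therefore assume that $F\ge e^{3b\bar n}$ wherever $F>0$.

At such a pattern, (3) holds with $a=Fe^{-b\bar n}\geq1$ and $a'=Fe^{b\bar n}\le a^2$. The indices $k\le a$ and $k>a'$ contribute at most $3F$ to the sum in (4). The integers in $(a,a^2]$ belong to a number of steps that is bounded uniformly in $a$. Within a step $g_k$ does not change, so each step contributes at most $2F$, by (4) with $\underline g=\overline g$. Thus the series in (5) is at most $C\,\Pi(F)$.

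By the Borel–Cantelli lemma, $Z_k=Z_k'$ eventually. The martingale $\mathcal M_N$ converges, so $N^{-1}\sum_{k\le N}d_k\to0$ by Kronecker's lemma. Finally, $E[Z_k'\mid\mathcal F_{k-1}]=\Pi(\min\{F,kg_k\})\to\Pi(F)$ by (2). ∎

**Remark.** The proof of the strong law uses only the envelope (2). Consider any adaptive importance sampler whose densities satisfy $0<\underline g\le g_k\le\overline g<\infty$ for fixed functions $\underline g,\overline g$. The same proof, with $F_u=FI(|F|\le u\underline g)$, gives $A_N(F)\to\int F$ almost surely whenever $\int|F|(1+\log(\overline g/\underline g))<\infty$. This covers, for example, inhomogeneous Poisson proposals with intensity functions in $[m,M]$, under the condition of Theorem 1(b).

### 4.2 Asymptotic normality of the estimators

We first bound the remainder in Lemma 2(iii).

**Lemma 3.** *Suppose that $\sigma^2(\rho)<\infty$ for some $\rho\in[m,M]$.*

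(i) *If $|F|\le C\bar n|H|$, then $\Pi(\bar n|F|)<\infty$ and $R_F(u)=O(u^{-1/2})$. In particular, $E_f[n|K|]<\infty$.*

(ii) *If (T) holds and $|F|\le C(|H|+f)$, then $R_F(u)=O(1/\ell(u))$.*

*Proof.* For every $a>0$, Hölder's inequality gives
$$\Pi(|H|^{3/2}e^{a\bar n})\le\sigma^2(\rho)^{3/4}\,\Pi\big(g(\cdot;\rho)^3e^{4a\bar n}\big)^{1/4}<\infty .$$
Part (i) follows, because $R_F(u)\le u^{-1/2}\Pi(\bar n|F|^{3/2}e^{b\bar n/2})$ and $\Pi(\bar n|F|)\le R_F(1)+\Pi(\bar n)$.

In (ii) we have $|F|\le2C\max\{|H|,f\}$, so
$$R_F(u)\le2C\{R_H(u/2C)+R_f(u/2C)\}.$$
It remains to bound $R_f$. Let $u\ge e^{2(s+b)}$, and let $x$ have $n$ points and satisfy $f(x)e^{b\bar n(x)}>u$. By (1), $\prod_{\xi\in x}e^b\phi(\xi)>\sqrt u$. Hence $n\ge1$, and some $\xi\in x$ has $\phi(\xi)>e^{-b}u^{1/(2n)}$. Using (1) again,
$$R_f(u)\le\sum_{n\ge1}\frac{(1+n)\,n\,(c^*)^{n-1}}{n!}\,\tau\big(e^{-b}u^{1/(2n)}\big).$$
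By (T) and $\tau\le c^*$, we have $\tau(e^{-b}v)\le C\log\log(v+e^e)/\log v$ for all $v>1$. For large $u$, the last factor in the series is therefore at most $Cn/\ell(u)$, uniformly in $n$. The resulting series converges. ∎

The scale $\ell(N)$ is that of the largest number of points among $N$ samples. Indeed,
$$P(Y_k\text{ has at least }q\text{ points})\le\frac{(Ms)^q}{q!},\qquad q!=N^{a+o(1)}\ \text{ if }q\sim a\,\ell(N),\ a>0.\tag{7}$$
On patterns of this size, an error of order $1/\ell(N)$ in the intensity changes $g$ by a bounded factor. The next lemma exploits this.

**Lemma 4.** *Let $\rho_\infty\in[m,M]$ be a constant with $\sigma^2(\rho_\infty)<\infty$, and put $\delta_N=\sup_{k>N^{1/4}}|\rho_k-\rho_\infty|$. Assume one of the following.*

(i) *$\delta_N=O_P(1/\ell(N))$.*

(ii) *$\delta_N\to0$ in probability, and $\sigma^2(\rho_-)<\infty$ for some $\rho_-\in\{m\}\cup[m,\rho_\infty)$.*

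*Let $V_k=H(X_k)/g_k(X_k)$ and $V_k^\circ=H(X_k(\rho_\infty))/g(X_k(\rho_\infty);\rho_\infty)$. Then*
$$\max_{j\le N}\Big|\sum_{k\le j}(V_k-V_k^\circ)\Big|=o_P(\sqrt N),\qquad\sum_{k\le N}(V_k-V_k^\circ)^2=o_P(N).$$

*Proof.* In case (i), let $\epsilon_N=B/\ell(N)$ and $\rho_-=\rho_\infty$. Taking $B$ large makes $\limsup_N P(\delta_N>\epsilon_N)$ as small as we wish. In case (ii), choose constants $\epsilon_N\to0$ with $P(\delta_N>\epsilon_N)\to0$.

Put $\mathcal I_N=\{\rho\in[m,M]:|\rho-\rho_\infty|\le\epsilon_N\}$. In both cases, for large $N$,
$$\frac{g(x;\rho_-)}{g(x;\rho)}\le e^{Ms}\Big(\frac{\rho_-}{\rho}\Big)^{n(x)}\le C\qquad\text{if }\rho\in\mathcal I_N,\ n(x)\le2\ell(N).\tag{8}$$
Let $H^N=HI(n\le2\ell(N))$ and
$$\Delta_k(\rho)=\frac{H^N(X_k(\rho))}{g(X_k(\rho);\rho)}-\frac{H^N(X_k(\rho_\infty))}{g(X_k(\rho_\infty);\rho_\infty)}.$$
Both terms have mean $\Pi(H^N)$, so $E\Delta_k(\rho)=0$.

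Split $H=H_u+(H-H_u)$. The part of $\Delta_k(\rho)$ that comes from $H_u$ is at most $2u$ in absolute value. It vanishes when $X_k(\rho)=X_k(\rho_\infty)$, and this equality fails with probability at most $s|\rho-\rho_\infty|$. Applying (8) to the other part, we obtain
$$\sup_{\rho\in\mathcal I_N}E\Delta_k(\rho)^2\le8u^2s\epsilon_N+C\,\Pi\big((H-H_u)^2/g(\cdot;\rho_-)\big).$$
Letting $N\to\infty$ and then $u\to\infty$ shows that the left side tends to zero.

The variables $I(\rho_k\in\mathcal I_N)\Delta_k(\rho_k)$, $N^{1/4}<k\le N$, are thus martingale differences whose second moments sum to $o(N)$. By Doob's and Markov's inequalities, they satisfy both conclusions. They equal $V_k-V_k^\circ$ unless $\delta_N>\epsilon_N$ or some $Y_k$ with $k\le N$ has more than $2\ell(N)$ points. By (7), the latter event has probability at most $N^{-1+o(1)}$.

Finally, $E\sum_{k\le N^{1/4}}|V_k-V_k^\circ|\le2N^{1/4}\Pi(|H|)$, so the initial terms affect neither conclusion. ∎

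**Theorem 2.** *Let $\rho_\infty=\tilde\rho$ for the Kang–Kim rule and $\rho_\infty=\rho^\circ$ for the centered rule. Suppose that $\sigma^2=\sigma^2(\rho_\infty)<\infty$ and that one of the following holds.*

(a) *The Kang–Kim rule is used, and (T) and (G) hold.*

(b) *The centered rule is used, and (G) holds.*

(c) *Either rule is used, and $\sigma^2(\rho_-)<\infty$ for some $\rho_-\in\{m\}\cup[m,\rho_\infty)$.*

*Then $\hat\mu_t\to\mu$ and $\hat\rho_t\to\rho_\infty$ almost surely, $\hat\sigma_t^2\to\sigma^2$ in probability, and*
$$\sqrt{N_t}\,(\hat\mu_t-\mu)\to\mathsf N(0,\sigma^2)\quad\text{in distribution.}$$

*Proof.* The almost sure limits follow from Lemma 3(i) and Theorem 1(b). In case (c), condition (ii) of Lemma 4 therefore holds.

In case (a), $|K|f$ and $r|K|f$ are bounded by $C(|H|+f)$. Lemmas 2(iii) and 3(ii) give
$$\sup_{t:\,N_t\ge N}|\hat\rho_t-\rho_\infty|=O_P(1/\ell(N)).\tag{9}$$

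In case (b), Lemmas 2(iii) and 3(i) give the uniform rate $O_P(N^{-1/8})$ for the averages of $H$, $|H|$ and $n|H|$. Since
$$\hat\mu_t-\mu=A_{N_t}(H)/A_{N_t}(f),\tag{10}$$
the same rate holds for $\hat\mu_t$, and by (6) for $\hat\rho_t$. So (9) holds here too.

For large $N$, if $k>N^{1/4}$ belongs to step $t$, then $N_{t-1}\ge N^{1/(4\kappa)}$ by (G). As $\ell(N^a)\sim a\ell(N)$, (9) implies condition (i) of Lemma 4.

Lemma 4 thus applies in all three cases. The $V_k^\circ$ are independent and identically distributed with mean $0$ and variance $\sigma^2$. Asymptotic normality follows from (10), the classical central limit theorem and $A_N(f)\to1$.

Lemma 4 also gives $N^{-1}\sum_{k\le N}V_k^2\to\sigma^2$ in probability. We have
$$(K(X_k)-\hat\mu_t)W_k=V_k-(\hat\mu_t-\mu)W_k.$$
Convergence of $A_N(f)$ implies $\max_{k\le N}W_k=o(N)$, and hence $\sum_{k\le N}W_k^2=o(N^2)$, almost surely. Since $(\hat\mu_t-\mu)^2=O_P(1/N_t)$,
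$$N_t^{-1}(\hat\mu_t-\mu)^2\sum_{k\le N_t}W_k^2\to0\quad\text{in probability.}$$
The triangle inequality in $\mathbb R^{N_t}$ now yields $\hat\sigma_t^2\to\sigma^2$ in probability. ∎

If $\int\phi^2<\infty$, then by (1) the function $f^2/g(\cdot;m)$ is at most a constant times the density of the Poisson process of intensity $\phi^2/m$. So the hypotheses that Kang and Kim use for *consistency* already imply (c) with $\rho_-=m$. They therefore give asymptotic normality for arbitrary sample sizes.

For the centered rule with $N_t=2^{2^t}$, $t\geq 1$, Theorems 1(c) and 2(b) apply together. For every locally stable $f$, this estimator is strongly consistent whenever $\mu$ exists, and asymptotically normal whenever $\sigma^2(\rho^\circ)<\infty$.

### 4.3 Stopping criteria

Kang and Kim stop at a random step, to which a central limit theorem at deterministic steps does not directly apply. Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution, and fix $\eta_2>0$. Let $t_\epsilon$ be the first $t$ with
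$$0<\hat\sigma_t^2\le(\epsilon/z)^2N_t\hat\mu_t^2\qquad\text{and}\qquad|\hat\rho_t-\hat\rho_{t-1}|\le\eta_2\hat\rho_{t-1}.$$
This is their criterion, except that we do not stop while $\hat\sigma_t=0$. The proof below follows the pattern of Chow and Robbins (1965).

**Corollary 1.** *Assume the hypotheses of Theorem 2, $\mu\ne0$ and $N_{t+1}/N_t\to1$. Then*
$$P(|\hat\mu_{t_\epsilon}-\mu|\le\epsilon|\mu|)\to1-\alpha\qquad\text{as }\epsilon\to0.$$

*Proof.* Keep only those terms of $\hat\sigma_t^2$ for which $X_k$ lies in $\mathcal G=\{\max(n,|K|,f)\le u\}$. Since $\hat\mu_t\to\mu$ and $\rho_k\to\rho_\infty$,
$$\hat\sigma_t^2\ge A_{N_t}\big(I_{\mathcal G}H^2/g(\cdot;\rho_\infty)\big)-o(1)\quad\text{almost surely.}$$
Lemma 2(iii) and $u\to\infty$ give $\liminf_t\hat\sigma_t^2\ge\sigma^2$ almost surely.

The step $t_\epsilon$ is finite, because $\hat\sigma_t^2\to\sigma^2$ almost surely along a subsequence. It tends to infinity as $\epsilon\to0$, because stopping requires $\hat\sigma_t>0$. With $N^*=(z\sigma/(\epsilon\mu))^2$, it follows that $\liminf N_{t_\epsilon}/N^*\ge1$ almost surely.

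Conversely, fix $\delta>0$. At the first $t$ with $N_t\ge(1+\delta)N^*$, both stopping conditions hold with probability tending to one, by Theorem 2. Hence $N_{t_\epsilon}/N^*\to1$ in probability.

Anscombe's (1952) theorem states that the central limit theorem for independent, identically distributed summands remains valid at a random index whose ratio to a deterministic one tends to $1$ in probability. With Lemma 4 and (10), it gives $\sqrt{N^*}(\hat\mu_{t_\epsilon}-\mu)/\sigma\to\mathsf N(0,1)$. This is the claim, since $\epsilon|\mu|=z\sigma/\sqrt{N^*}$. ∎

## 5 Sharpness of the conditions

Both counterexamples use the Kang–Kim rule without modification. They apply to every sequence of sample sizes allowed by Kang and Kim.

### 5.1 The weight in the strong law

**Theorem 3.** *Let $Ms>1$, $\sup_{t\geq1}N_{t+1}/N_t<\infty$ and $f\equiv1$. Let $\psi\ge0$ satisfy $\liminf_{n\to\infty}\psi(n)/n=0$. Then there is $K\ge0$ with $E_f[(1+\psi(n))K]<\infty$ such that, under the Kang–Kim rule,*
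$$\limsup_{t\to\infty}\hat\mu_t=\infty\quad\text{almost surely.}$$

The idea is to make $\rho_k^{q}$ decay like $1/k$ over a long period, for a large $q$. A rare set of $q$-point patterns is then hit at a rate proportional to $1/k$. Whenever the hit comes, its weight is large compared with $k$.

*Proof.* Choose $\kappa\ge N_1$ with $N_{t+1}\le\kappa N_t$ for $t\geq1$. Constants below do not depend on $j$ or $k$.

*Step 1: construction.* We have $r=r_1:=\max\{m,1/s\}<M$ on $\{n=1\}$. We have $r=M$ on $\{n\ge q_0\}$, where $q_0=\lceil Ms\rceil\ge2$. The function
$$\Phi(y,z)=\log\frac{r_1y+Mz}{y+z},\qquad y\ge0,\ z\ge\tfrac12,$$
is Lipschitz and decreasing in $y$. For some $c_0>0$, it satisfies $\partial_y\Phi\le-c_0$ on $[0,1]\times[1,2]$.

By the assumption on $\psi$, there are integers $q_0<q_1<\cdots$ and $D_1,D_2,\dots$ with
$$2^jj^4(1+\psi(q_j))\le D_j\le c_02^{-j}q_j .$$
Put $a_j=j^4/D_j$ and $z_j=1+\sum_{1\le i<j}a_i\in[1,2]$. Define $y_{j,v}$ for $0\le v\le D_j$ by $y_{1,0}=0$, $y_{j+1,0}=y_{j,D_j}$ and
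$$\Phi(y_{j,v},z_j)=\Phi_j-v/q_j,\qquad\text{where }\Phi_j=\Phi(y_{j,0},z_j).\tag{11}$$
Since $\sum_jD_j/(c_0q_j)\le1$, induction shows that these numbers exist in $[0,1]$ and that
$$0<y_{j,v}-y_{j,v-1}\le1/(c_0q_j).\tag{12}$$

Let $T_1<T_2<\cdots$ be large integers, to be fixed below. As $\Pi$ has no atoms on nonempty patterns, we can choose the following functions.

- $K_0$ is the multiple of $I(n=q_0)$ with $\Pi(K_0)=1$.
- For $j\ge1$, $K_j=(a_j/p_j)I_{\mathcal E_j}$, where $\mathcal E_j\subset\{n=q_j\}$ has $\Pi$-measure $p_j=je^{-q_j\Phi_j}/(D_jT_j)$.
- For $j\ge1$, $U_j$ vanishes outside $\{n=1\}$, and its nonzero values are $T_je^v/q_j$, $1\le v\le D_j$. The $v$-th value contributes $y_{j,v}-y_{j,v-1}$ to $\Pi(U_j)$. By (12), it is taken on a set of measure at most $e^{-v}/(c_0T_j)$.

Let $K=\sum_{j\ge0}K_j+\sum_{j\ge1}U_j$. Then $\Pi((1+\psi(n))K)<\infty$. Whenever the second argument below is at least $1/2$,
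$$\log\hat\rho_t=\Phi\Big(A_{N_t}\big(\textstyle\sum_jU_j\big),\,A_{N_t}\big(\sum_jK_j\big)\Big).\tag{13}$$

Let $\Omega_j$ be the event that both of the following hold.

- $U_i(X_k)=K_i(X_k)=0$ for all $i>j$ and $k\le T_je^{D_j}$.
- For all $k\ge\sqrt{T_j}/\kappa$, the averages $A_k(\sum_{i<j}U_i)$ and $A_k(\sum_{i<j}K_i)$ are within $1/q_j$ of $y_{j,0}$ and $z_j$, respectively.

At any intensity in $[m,M]$, the set $\{U_i+K_i>0\}$ has probability at most $C_i/T_i$, with $C_i$ independent of the $T$'s. The functions in the second item are bounded, live on $\{n\le q_{j-1}\}$, and are determined before $T_j$ is chosen. Lemma 2(i) applies to them regardless of the later choices. We can therefore choose the $T_j$ successively so that $P(\Omega_j)\to1$. We also require $\sqrt{T_j}\ge\max\{\kappa,(M/m)^{q_j}\}$.

*Step 2: the hitting rate.* Fix $j$. Let $\zeta$ be the first $k$ with $X_k\in\mathcal E_j$, and put
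$$L_k=q_j(\log\rho_k-\Phi_j)+\log(k/T_j).$$
Then
$$\pi_k:=P(X_k\in\mathcal E_j\mid\mathcal F_{k-1})=e^{(1-\rho_k)s}\frac{j\,e^{L_k}}{D_jk},\tag{14}$$
and
$$\frac{K(X_k)}{g_k(X_k)}=\frac{a_j}{\pi_k}\ge e^{-s}j^3k\,e^{-L_k}\qquad\text{on }\{X_k\in\mathcal E_j\}.\tag{15}$$

For $k\le\sqrt{T_j}$ we have $L_k\le0$, by the choice of $T_j$. For $\sqrt{T_j}<k\le T_j$ we have $L_k\le C$ on $\Omega_j\cap\{\zeta\ge k\}$, by (13), since $\Phi$ is Lipschitz and decreasing in $y$.

Now let $k$ lie in $\mathcal W=\{k:T_j<k\le T_je^{D_j}\}$. Put $v=\lceil\log(k/T_j)\rceil$, and let $k'\ge k/\kappa$ be the largest $N_t$ below $k$. Define
$$Q_k=q_j\big(A_{k'}(U_j)-y_{j,v}+y_{j,0}\big).$$
By (11), (13) and the same two properties of $\Phi$,
$$-C(1+Q_k^+)\le L_k\le C(1+Q_k^-)\qquad\text{on }\Omega_j\cap\{\zeta\ge k\},\tag{16}$$
where $Q_k^\pm$ are the positive and negative parts of $Q_k$.

*Step 3: bounds on $Q_k$.* We claim that, for $\lambda\ge0$ and $B\ge2$,
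$$Ee^{-\lambda Q_k}\le e^{C\lambda^2},\qquad P(Q_k>B)\le CB^{-1/2}.\tag{17}$$
For integers $w\ge0$, let $U^{(w)}=U_jI(U_j\le T_je^{v+w}/q_j)$. Put
$$Q_k^0=q_j\big(A_{k'}(U^{(0)})-\Pi(U^{(0)})\big)\le Q_k.$$
By (12), $\Pi((U^{(0)})^2)\le Ck/q_j^2$. On $\{n=1\}$ the densities $g$ are bounded above and below, so $E(Q_k^0)^2\le C$.

For $Z\ge0$ and $\theta\ge0$ one has $Ee^{-\theta(Z-EZ)}\le e^{\theta^2EZ^2/2}$. Applying this conditionally to each of the $k'$ summands, with $\theta=\lambda q_j/k'$, proves the first bound in (17).

The probability that $U_j(X_i)\ne U^{(w)}(X_i)$ for some $i\le k'$ is at most $Cke^{-v-w}/T_j\le Ce^{-w}$. Also, $q_jA_{k'}(U^{(w)}-U^{(0)})$ has mean at most $w/c_0$. Hence
$$P(Q_k>B)\le C(e^{-w}+w/B+B^{-2}).$$
Taking $w=\lceil\log B\rceil$ proves the second bound.

*Step 4: a hit occurs and has a large weight.* For large $j$ we have $D_j/2\le\sum_{k\in\mathcal W}1/k\le D_j$. By (17) and Markov's inequality,
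$$\sum_{k\in\mathcal W}k^{-1}I(Q_k\le B)\ge D_j/4$$
except with probability at most $CB^{-1/2}$. When this holds, (14) and (16) give $\sum_{k\in\mathcal W}\pi_k\ge cje^{-CB}$ on $\Omega_j\cap\{\zeta>T_je^{D_j}\}$.

The process $I(\zeta>k)\exp(\sum_{i\le k}\pi_i)$ is a supermartingale started at $1$. Therefore
$$P(\zeta>T_je^{D_j})\le P(\Omega_j^c)+CB^{-1/2}+\exp(-cje^{-CB}).$$
Letting $j\to\infty$ and then $B\to\infty$ shows that $P(\zeta\le T_je^{D_j})\to1$.

By (14), (16) and (17),
$$\begin{aligned}P(\Omega_j,\ \zeta\in\mathcal W,\ e^{L_\zeta}>j^2)&\le\sum_{k\in\mathcal W}E\big[\pi_kI\big(j^2<e^{L_k}\le e^{C(1+Q_k^-)}\big)\big]\\&\le\sum_{k\in\mathcal W}\frac{e^s}{jD_jk}\,Ee^{2C(1+Q_k^-)}=O(1/j).\end{aligned}$$
On $\Omega_j\cap\{\zeta\le T_j\}$ we have $L_\zeta\le C$. So, with probability tending to one, $\zeta$ is finite and $e^{L_\zeta}\le j^2$.

On this event, (15) shows that the $\zeta$-th summand is at least $e^{-s}j\zeta$. The step $t$ containing $\zeta$ has $N_t\le\kappa\zeta$, so $A_{N_t}(K)\ge e^{-s}j/\kappa$. Consequently $\sup_tA_{N_t}(K)=\infty$ almost surely. Since $A_N(f)\to1$ almost surely, the theorem follows. ∎

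### 5.2 The tail condition in the central limit theorem

**Theorem 4.** *Assume (G), and let $\phi$ be an integrable function that violates (T). Then there are a $\phi$-locally stable $f$ and a statistic $K$, with $E_f[K^2]<\infty$ and $\sigma^2(\tilde\rho)<\infty$, for which the Kang–Kim rule gives*
$$\sqrt{N_t}\,|\hat\mu_t-\mu|\to\infty\quad\text{in probability along a subsequence.}$$

Here the sampler misses, for a long time, the points at which $\phi$ is very large. Its intensity then stays slightly below $\tilde\rho$, and this inflates the weights of patterns with many points.

*Proof.* *Step 1: the density.* Since $\phi$ is essentially unbounded, $B_0=\{M\le\phi\le u_0'\}$ has positive volume for some $u_0'$. Put $q_0=0$. Because (T) fails, we can choose successively $u_j<u_j'$ such that, with $B_j=\{u_j<\phi\le u_j'\}$,
$$\log\log u_j\ge u_{j-1}',\qquad q_j:=\Big\lfloor\frac{\ell(u_j)}{4\kappa}\Big\rfloor>q_{j-1},\qquad\int_{B_j}\phi\ge\frac{j^2}{\ell(u_j)}.$$
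Let $f$ be the density of the Poisson process whose intensity is $\phi$ on $\bigcup_{j\ge0}B_j$ and zero elsewhere. It is $\phi$-locally stable. Let $\lambda$ be its mean number of points, and put $\epsilon_j=\sum_{i\ge j}\int_{B_i}\phi$. Then $\epsilon_j\to0$ and $q_j\epsilon_j\ge cj^2$.

Let $\bar r(a)$ be the mean of $r$ when $n$ is Poisson with mean $a$. As $r$ is a nondecreasing, nonconstant function of $n$, we have $\bar r'(\lambda)>0$. Fix $0<\delta<\bar r'(\lambda)/M$.

*Step 2: the statistic.* Let $\mathcal E_j$ consist of the patterns with $q_j$ points, all in $B_0$. Put
$$p_j=\Pi(\mathcal E_j)=e^{-s}|B_0|^{q_j}/q_j!,$$
and let $\gamma_j(\rho)$ be the value of $g(\cdot;\rho)$ on $\mathcal E_j$. Split $\mathcal E_j$ into two sets of equal measure. Let $\chi_j$ be $1$ on one of them, $-1$ on the other, and $0$ elsewhere. For $\theta\in[m,M]$ define
$$H_\theta=\delta\sum_{j\ge1}2^{-j}\sqrt{\gamma_j(\theta)/p_j}\;\chi_j .$$
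Since $p_j\gamma_j(\theta)\le1$, the series converges in $L^1(\Pi)$ uniformly in $\theta$. We have $\Pi(H_\theta)=0$ and $\Pi(|H_\theta|)\le\delta$.

The map $\theta\mapsto\Pi(r|f+H_\theta|)/\Pi(|f+H_\theta|)$ is continuous from $[m,M]$ to itself. Let $\theta$ be a fixed point. Put $K=1+H_\theta/f$ on $\bigcup_j\mathcal E_j$ and $K=1$ elsewhere. Then
$$\mu=1,\qquad H=H_\theta,\qquad\tilde\rho=\theta,\qquad\sigma^2(\tilde\rho)=\delta^2/3.$$
On $\bigcup_j\mathcal E_j$ we have $f\ge cM^n\ge c'g(\cdot;\tilde\rho)$. Hence $E_f[(K-1)^2]\le C\sigma^2(\tilde\rho)<\infty$.

*Step 3: the intensity is too small.* Write $|K|f=f+H'$, so that $|H'|\le|H|$ and $\Pi(H')\ge0$. Let $f_j$ equal $f$ on patterns with no point in $\bigcup_{i\ge j}B_i$, and $0$ on the other patterns. Then $f_j+H'\ge0$, and
$$\theta_j:=\frac{\Pi(r(f_j+H'))}{\Pi(f_j+H')}=\Gamma(\epsilon_j),\qquad\text{where }\ \Gamma(\epsilon)=\frac{e^{-\epsilon}\bar r(\lambda-\epsilon)+\Pi(rH')}{e^{-\epsilon}+\Pi(H')}.$$
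We have $\Gamma(0)=\tilde\rho$ and $|\tilde\rho-\bar r(\lambda)|\le M\delta$. Thus
$$\Gamma'(0)=\frac{\tilde\rho-\bar r(\lambda)-\bar r'(\lambda)}{1+\Pi(H')}<0,$$
and $\theta_j\le\tilde\rho-c\epsilon_j$ for large $j$.

Let $N=N(j)$ be the largest $N_t$ not exceeding $u_j^{1/2}$. By (G), $N\ge u_j^{1/(2\kappa)}$ for large $j$. The set $\bigcup_{i\ge j}B_i$ has volume at most $\lambda/u_j$. With probability tending to one, none of $X_1,\dots,X_N$ meets it. On that event, $|K|f=f_j+H'$ at all these samples.

Uniformly in $\rho\in[m,M]$,
$$\Pi\big(f_j^2/g(\cdot;\rho)\big)\le C\exp(\lambda u_{j-1}'/m)\le C(\log u_j)^{\lambda/m}=N^{o(1)}.$$
Apply Lemma 2(i) to $f_j$ and $rf_j$, and Lemmas 2(iii) and 3(i) to $H'$ and $rH'$, starting from the index $N^{1/(4\kappa)}$. With (G), this gives
$$\max_{N^{1/4}<k\le N}|\rho_k-\theta_j|=O_P(N^{-c}).\tag{18}$$

*Step 4: the fluctuations are too large.* Let $H^{(j)}=HI(n\le q_j)$, which satisfies $\Pi(H^{(j)})=0$. By (7), $H=H^{(j)}$ at $X_1,\dots,X_N$ except with probability at most $N(Ms)^{q_{j+1}}/q_{j+1}!$, which tends to zero.

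Put $v_j(\rho)=\Pi((H^{(j)})^2/g(\cdot;\rho))$. The contribution of $\mathcal E_j$ alone gives
$$v_j(\theta_j)\ge\delta^24^{-j}\frac{\gamma_j(\tilde\rho)}{\gamma_j(\theta_j)}\ge c\,4^{-j}e^{cq_j\epsilon_j}\to\infty .$$
Since $q_jN^{-c}\to0$, (18) shows that $v_j(\rho_k)/v_j(\theta_j)\to1$ in probability, uniformly over $N^{1/4}<k\le N$. By (2) and (7),
$$|H^{(j)}|/g(\cdot;\rho)\le C^{1+q_j}\sqrt{q_j!}=u_j^{1/(8\kappa)+o(1)}\le N^{1/4+o(1)}.$$

Consider the martingale differences
$$\frac{H^{(j)}(X_k)}{g_k(X_k)\sqrt{Nv_j(\theta_j)}},\qquad N^{1/4}<k\le N.$$
They are bounded by constants tending to zero, and the sum of their conditional variances tends to $1$ in probability. These two properties imply that their sum converges in distribution to $\mathsf N(0,1)$ (Hall and Heyde 1980, Corollary 3.1).

The terms with $k\le N^{1/4}$ contribute $O_P(N^{1/4})$ to $NA_N(H)$. By (10), along the steps with $N_t=N(j)$,
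$$\sqrt{N_t/v_j(\theta_j)}\;(\hat\mu_t-\mu)\to\mathsf N(0,1).$$
Since $v_j(\theta_j)\to\infty$, the theorem follows. ∎

Theorems 2(a) and 4 together give the following characterization.

**Corollary 2.** *Fix an integrable $\phi$ and sample sizes satisfying (G). The Kang–Kim estimator satisfies $\sqrt{N_t}(\hat\mu_t-\mu)\to\mathsf N(0,\sigma^2(\tilde\rho))$ for every $\phi$-locally stable $f$ and every $K$ with $\sigma^2(\tilde\rho)<\infty$ if and only if (T) holds.*

## 6 Pair statistics of a Strauss point process

Let $f(x)\propto\beta^{n(x)}\gamma^{D(x)}$, where $\beta>0$, $0<\gamma\le1$, and $D(x)$ counts the pairs within a fixed distance. We may take $\phi\equiv\beta$. For a symmetric function $\varphi\ge0$ on $S^2$ that is not almost everywhere zero, let
$$K(x)=\sum_{\{\xi,\eta\}\subseteq x}\varphi(\xi,\eta).$$

If $\varphi\in L^1(S^2)$, then (1) gives $E_f[\bar nK]<\infty$, and Theorem 1(b) applies. If $\varphi\in L^2(S^2)$, then $K^2\le n^2\sum\varphi^2$ and (1) give $\sigma^2(m)<\infty$, and Theorem 2(c) applies. Both conclusions hold for arbitrary sample sizes.

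Patterns with two points show that these conditions are necessary for $\mu$ and for the limiting variance, respectively, to be finite. The theorems of Kang and Kim require $\varphi\in L^2$ and $\varphi\in L^4$. The general central limit theorems cited in Section 1 require $\varphi\in L^{2+\eta}$.

## 7 Conclusion

Compared with independent sampling, the Kang–Kim rule needs the weight $n(X)$ in the strong law and the tail condition (T) in the central limit theorem. Neither can be weakened. Widely spaced updates remove the first requirement, and centering the update removes the second.

Two limitations remain. Under our hypotheses the variance estimator is shown to converge in probability, which suffices for the stopping rule, whereas Kang and Kim obtain almost sure convergence under their stronger ones. We have also not studied the limit laws when the limiting variance is infinite.
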